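# The Value of a Return Lane in Car Resequencing

Claude

*Autonomous unpublished manuscript*

## Abstract

***Problem definition:*** A mix bank reorders cars between two shops through parallel first-in-first-out lanes of $q$ cells each. Experiments by Guo and Côté (2026) indicate that one return lane (RL) does the work of several forward lanes. We ask how many lanes it can save. ***Methodology/results:*** Let $w$ be the number of cars that the buffer must hold at once, and let $\omega\ge 2$ be the size of the largest set of cars whose order must be reversed. With an RL, $w$ cells suffice. We prove that without it $w+(2\omega-3)(q-1)$ cells always suffice, and that this threshold is exact for all large $w$. The largest number of lanes that an RL can save is therefore exactly $\lceil(2\omega-3)(q-1)/q\rceil$, which is $2\omega-3$ for long lanes. A simple online rule achieves the guarantee. The exact threshold for resequencing at full speed is $w+(2\omega-1)(q-1)$. For sequences of subexponential length in $\omega$, the saving is at most $(1+o(1))\omega$. ***Managerial implications:*** The saving from an RL is capped by the size of the largest reversal, whatever the batch length or storage requirement. Two easily computed numbers give a safe size for a buffer without an RL.

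## 1 Introduction

Consecutive shops in a car plant prefer different production sequences, so the cars are reordered in a buffer between them. A common buffer is the *mix bank* (MB), a set of parallel *first-in-first-out* (FIFO) lanes. In a *mix bank with a return lane* (MB-RL), one lane runs backward and carries cars from the exit to the entrance.

Guo and Côté (2026) show that these buffers behave very differently. An MB-RL can perform a sequence change whenever it has enough cells for the cars that must wait. For an MB, deciding feasibility is strongly NP-complete. In their experiments the MB needs more lanes, and they conclude that the *return lane* (RL) stands in for several forward lanes. How large can this saving be, and what determines it?

There are two evident reasons for an MB to need many lanes. It must hold $w$ cars at once, and it must separate $\omega$ cars whose order is reversed. If all cars enter before any leaves, about $w/q+\omega$ lanes of capacity $q$ suffice, because we can split the cars into $\omega$ ordered groups and leave one lane per group partly empty. One might expect the same bound when entries and exits are interleaved and the whole sequence is known in advance. This is false, and the correct bound is about $w/q+2\omega$.

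We make three contributions. First, we determine the largest saving exactly, for every $\omega$ and $q$. The upper bound comes from an online rule, which also approximates the minimum number of MB lanes within a factor of three. The lower bound holds against schedules that know the whole sequence. Second, we show when that knowledge helps: it gives better bounds for short sequences and for light loads. Third, we find the exact threshold at which an MB is guaranteed to reach the makespan lower bound of Guo and Côté, and so to be at least as fast as any MB-RL with the same lane capacity.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 presents the results, Section 5 interprets them, and Section 6 concludes. The proofs are in the supplement after the references.

## 2 Literature Review

Boysen et al. (2012) survey resequencing and name the RL as a topic for research. Guo et al. (2025) give an integer model for MB feasibility that allows more cars than cells. The closest work is that of Guo and Côté (2026). We use their buffer model, their feasibility condition for the MB-RL, and their cliques of conflicting cars. Their comparison of the lanes required by the two buffers is numerical.

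With unlimited lane capacity, exactly $\omega$ lanes are needed (Even and Itai 1971, Tarjan 1972), and patience sorting finds the assignment. Karrenbauer et al. (2022) study how much disorder can be removed with fewer lanes. Heath and Rosenberg (1992) consider both the number and the width of queues in graph layouts.

When all cars enter before any leaves, bounded capacity gives a coloring problem with bounded color classes. Jansen (2003) proves it NP-hard for every fixed $q\ge 6$. The capacitated queue layouts of Depian et al. (2026) also limit the total number of items assigned to a queue. In our setting only the number present at the same time is limited. We know of no earlier sharp bound on the number of lanes in this setting.

Our upper bounds borrow three standard devices: patience sorting, the storage of a queue in blocks of fixed size, and a random shift of the block boundaries, in the spirit of Hochbaum and Maass (1985). The first two alone come within one lane of our main upper bound. The new ingredients are the sharing step that saves this lane, the choice of boundaries under light load, and the matching lower bounds.

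## 3 The Lane Requirement Problem

### 3.1 Problem Definition

Cars $1,\dots,d$ enter the buffer in this order. Car $k$ must leave in position $p_k$, and $\Pi^D$ lists the cars in order of exit. The buffer has $l$ lanes, counting the RL if there is one, and each lane has $q\ge2$ cells. In one time unit a car may wait, advance one cell, or be transferred at the end of a lane. At most one car enters the forward lanes and at most one leaves them per time unit. A car may move into a cell that is being vacated.

Cars $v<k$ *conflict* if $p_v>p_k$. The *clique number* $\omega$ is the largest number of pairwise conflicting cars, and we assume $\omega\ge2$. The *load* is

$$w=1+\max_k|\overline V(k)|,\qquad \overline V(k)=\{v<k : p_v>p_k\}.$$

**Lemma 1** (Guo and Côté 2026, Lemma 4). *An MB-RL with $l\ge2$ lanes can produce $\Pi^D$ if and only if $lq\ge w$.*

Indeed, all cars of $\overline V(k)$ are in the buffer when car $k$ enters. Conversely, rotating the loop formed by the RL and a forward lane brings any car to the exit, or any free cell to the entrance.

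**Definition 1.** Let $l^{\rm MB}$ and $l^{\rm RL}=\max\{2,\lceil w/q\rceil\}$ be the fewest lanes with which an MB and an MB-RL can produce $\Pi^D$. The *value of the RL* for this sequence is $l^{\rm MB}-l^{\rm RL}$.

Clearly $l^{\rm MB}\ge\max\{\omega,\lceil w/q\rceil\}$. If all cars enter before any leaves, the argument in the introduction gives $l^{\rm MB}\le\omega+\lfloor(w-\omega)/q\rfloor$. The next example exceeds this bound.

**Example 1.** Let $q=2$ and $\Pi^D=[4,3,6,1,8,7,2,5]$. Then $w=4$, $\omega=3$ and $l^{\rm RL}=2$. In an MB with three lanes, the cliques $\{1,3,4\}$ and $\{2,3,4\}$ force cars 1 and 2 into the same lane. The cliques $\{2,7,8\}$ and $\{5,7,8\}$ do the same for cars 2 and 5. But cars 1, 2 and 5 must all wait for car 6, so their lane overflows. The MB needs four lanes.

### 3.2 Timetable Representation

A *timetable* is a list of events in which each car enters once and later leaves once. Two cars conflict if the one that enters later leaves earlier. The *load* of a timetable is the largest number of cars present at once, and its *depth* is the largest number of pairwise conflicting cars.

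A lane assignment is *valid* if conflicting cars use different lanes and no lane ever holds more than $q$ cars. A timetable *fits* $L$ lanes if it has a valid assignment to $L$ lanes.

Each sequence has an *earliest-exit timetable*, in which a car leaves as soon as it has entered and its downstream predecessors have left. Call car $k$ an *express car* if $p_k<p_v$ for all $v>k$. These are the cars that Guo and Côté call RL-unused. All other cars are *held*. Deleting the express cars from the earliest-exit timetable gives the *held timetable*.

**Lemma 2.**
*(i) The held timetable has depth $\omega-1$ and load $w-1$. Moreover, $w-1=\max_k(k-p_k)$.*
*(ii) An MB with $l$ lanes can produce $\Pi^D$ if and only if the held timetable fits $l-1$ lanes.*
*(iii) Every nonempty timetable is the held timetable of a sequence with twice as many cars.*

Part (ii) says that one lane can be reserved for express cars at no cost. Karrenbauer et al. (2022) use a similar observation for lanes of unlimited capacity.

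## 4 A block-based approach to lane assignment

### 4.1 The block rule

A *stream* is a set of cars without conflicts, so its cars leave in their order of entry. We cut each stream into *blocks* of consecutive cars. A block is *active* while at least one of its cars is present. The *block rule* treats each entering car of a timetable as follows.

1. Add the car to the lowest-numbered stream in which it has no conflict.
2. If the newest block of that stream has between $1$ and $q-1$ cars present, add the car to that block and its lane.
3. Otherwise, open a new block in an empty lane. If no lane is empty, open it behind the active block whose present cars will all have left first.

For a sequence, we send the express cars through one lane and apply the rule to the held cars. The rule is *online*, meaning that the lane of car $k$ is chosen without knowing $p_{k+1},\dots,p_d$. It runs in $O(dl)$ time.

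**Theorem 3.**
*(i) The block rule fits a timetable of load at most $x$ and depth at most $c$ into $L$ lanes whenever $Lq\ge x+(2c-2)(q-1)$.*
*(ii) An MB with $l$ lanes can produce $\Pi^D$ whenever*

$$lq\ \ge\ w+(2\omega-3)(q-1). \tag{1}$$

The smallest $l$ satisfying (1) is at most $\lceil w/q\rceil+2\omega-3\le 3l^{\rm MB}-3$. This gives a 3-approximation for the NP-hard problem of computing $l^{\rm MB}$.

### 4.2 Sharpness of the guarantee

The factor two in (1) arises because a stream can have a nearly empty block at each end. A scheduler who knows the sequence might hope to avoid this for most streams. To rule that out, we use a stream that repeatedly grows and shrinks, and we run a hard instance each time it has shrunk. For an integer $s\ge1$, put

$$a_s=q-\lceil q/s\rceil,\qquad u_s=(s-1)q+1-a_s .$$

**Lemma 4.** *Suppose that a timetable has depth $c$ and load $x\ge a_s$, and needs at least $n$ lanes. Then some timetable of depth $c+1$ and load $x+u_s$ needs at least $n+s$ lanes.*

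For $s=q$ we have $u_s=(s-2)q+2$. One more unit of depth then makes $2(q-1)$ more cells unusable. Repeating the step gives the following bound.

**Theorem 5.** *Let $\omega\ge2$, $s\ge1$ and $w\ge s\omega q$. There is a sequence of $O(ws^{\omega-2})$ cars, with load $w$ and clique number $\omega$, for which*

$$q\,l^{\rm MB}\ \ge\ w+(2\omega-3)(q-1)-(\omega-2)\big(\lceil q/s\rceil-1\big).$$

Take $s=q$. For $w\ge\omega q^2$, an MB can then produce every sequence with parameters $w$ and $\omega$ *if and only if* (1) holds. Taking $s=\omega$ shows that (1) is within one lane of the truth for $w\ge\omega^2q$. Combining Theorem 3 with the case $s=q$, $w=\omega q^2$ of Theorem 5 answers our question.

**Corollary 6.** *For all $\omega\ge2$ and $q\ge2$, the largest value of the RL over sequences with clique number $\omega$ is exactly*

$$\left\lceil\frac{(2\omega-3)(q-1)}{q}\right\rceil .$$

*This equals $2\omega-3$ when $q\ge2\omega-2$.*

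For online rules, condition (1) is already necessary in small buffers.

**Theorem 7.** *Let $\omega\ge2$ and $w\ge q+2\omega-4$. A deterministic online rule can produce all sequences with load at most $w$ and clique number at most $\omega$ in an MB with $l$ lanes if and only if (1) holds.*

### 4.3 Enhancements for known sequences

When the sequence is known, the block boundaries can be chosen more carefully.

**Theorem 8.** *Let $h=\lceil q/2\rceil$ and $e=\lfloor(w-\omega)/h\rfloor$.*

*(i) Every sequence of $d$ cars satisfies*

$$l^{\rm MB}\le\omega+\frac{w-\omega}{q}+\sqrt{\tfrac12(\omega-1)\ln d}.$$

*(ii) Every sequence satisfies $l^{\rm MB}\le\omega+e$.*

*(iii) If $0\le e\le\omega-1$, some sequence with parameters $w$ and $\omega$ needs at least $\omega+e-1$ lanes. If $0\le e\le\omega-1-\lfloor q/2\rfloor$, some such sequence needs $\omega+e$ lanes.*

By part (i), a value of $(1-1/q+\varepsilon)\omega$ requires at least $\exp(2\varepsilon^2\omega)$ cars. The sequences that attain Corollary 6 must therefore have exponential length. Theorem 5 with $s=1$ shows that the first two terms in part (i) cannot be lowered by a full lane, even for short sequences.

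Parts (ii) and (iii) reveal a symmetry. With $m=w/q$ and long lanes, the worst-case requirement is about $\omega+2m$ lanes when $m\le\omega/2$, and about $m+2\omega$ lanes when $m$ is much larger than $\omega$. In both regimes, the smaller of the two evident lower bounds is paid twice.

### 4.4 Resequencing at full speed

Car $k$ reaches its first cell no earlier than timestamp $k$, and the downstream shop no earlier than $k+q$. Another $d-p_k$ cars must follow it. By Lemma 2(i), every MB or MB-RL with lane capacity $q$ has makespan at least

$$\tau^*=d+w+q-1 .$$

This is the recursive lower bound of Guo and Côté (2026, Proposition 6) in closed form. At most two lanes beyond (1) are needed to attain it.

**Theorem 9.** *An MB with $l$ lanes attains makespan $\tau^*$ whenever*

$$lq\ \ge\ w+(2\omega-1)(q-1). \tag{2}$$

*For all $\omega\ge2$ and $w\ge\omega q^2$, there is a sequence with these parameters for which (2) is also necessary.*

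Since (2) is stronger than (1), feasibility does not imply full speed. Part (iii) of the cited proposition states that every feasible MB attains $\tau^*$, and it needs an additional hypothesis such as (2).

**Example 2.** Let $l=q=2$ and $\Pi^D=[3,1,4,5,6,8,2,7]$, so $\tau^*=12$. The lanes $\{1,2,7\}$ and $\{3,4,5,6,8\}$ are feasible. For makespan 12, car 8 must enter by timestamp 8, so cars 4, 5 and 6 must enter by timestamp 6. None of these three can arrive downstream before timestamp 7. All conflict with car 2, so they would occupy the same two-cell lane at once.

## 5 Managerial Insights

Table 1 takes the four baseline MB-RL sizes of Guo and Côté. Each entry is the number of lanes an MB needs to handle, online, every sequence with clique number at most $\omega$ that the MB-RL can handle. By Theorem 7, the entries are exact for deterministic online operation. They are upper bounds when the sequence is known.

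**Table 1.** Number of MB lanes needed to replace an MB-RL.

| MB-RL size $(l,q)$ | $\omega=3$ | $\omega=5$ | $\omega=7$ |
|---|---|---|---|
| $(4,4)$ | 7 | 10 | 13 |
| $(5,5)$ | 8 | 11 | 14 |
| $(6,6)$ | 9 | 12 | 16 |
| $(7,7)$ | 10 | 13 | 17 |

The clique number is the quantity to measure before investing in an RL. If a sequence change only merges or separates two ordered flows, then $\omega=2$. The RL then saves at most one lane, however many pairs of cars conflict. Large savings require large groups of cars to be reversed.

Example 2 also bears on the published comparison of makespans. The MB makespans there are computed as $\tau^*$, so they should be read as lower bounds. Any correction would favor the MB-RL.

## 6 Conclusion

We determined how many lanes a return lane can save. The answer is $\lceil(2\omega-3)(q-1)/q\rceil$, roughly twice what is possible when the buffer is filled before it is emptied. We also obtained sharp thresholds for online operation, for light loads, and for resequencing at full speed.

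Two finer questions remain open. We have not determined the worst-case value of $l^{\rm MB}$ at each intermediate load, where $w/q$ is comparable to $\omega$ and exceeds $\omega/2$. We also do not know whether the square-root term in Theorem 8(i) can be replaced by $O(\log d)$.

# Supplement

We use two standard facts.

*Streams.* Step 1 of the block rule splits a timetable of depth $c$ into at most $c$ streams. A car placed in stream $i>1$ conflicts with an earlier car of stream $i-1$. Following these conflicts backward gives $i$ cars with nested stays.

*Relabeling.* If a valid assignment never has more than $L$ nonempty lanes at once, the timetable fits $L$ lanes. Whenever a lane starts a period of being nonempty, give that period one of the $L$ lanes that is currently empty. Cars from disjoint periods do not conflict.

## A Proof of Lemma 2

Consider the earliest-exit timetable just before an entry. Let $t$ be the smallest position whose car has not entered. The cars present are those that have entered and have positions above $t$. The entering car is express exactly when its position is $t$. In that case it conflicts with every car present and leaves at once. Otherwise, nothing leaves. Car $d$ is express, so every held car is followed by an express car.

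(i) The number of held cars present peaks just before an express car $k$ enters. They then form $\overline V(k)$, and $|\overline V(k)|=k-p_k$. For a held car $k$ and the next express car $k'$, we have $\overline V(k)\subseteq\overline V(k')$. Also, $k-p_k\le|\overline V(k)|$ for every car. This proves the claims about $w$.

Only the last car of a clique can be express. A clique of held cars can be extended by the next express car after its last member. Hence the depth is $\omega-1$.

(ii) Suppose that the held timetable fits $l-1$ lanes. Put the express cars in the remaining lane, and carry out the events one at a time, allowing the cars to advance in between.

Conversely, take any MB schedule. Conflicting cars use different lanes by the FIFO rule. Suppose that $v<k$ is present in the earliest-exit timetable just after $k$ enters. Then $p_v>p_u$ for some $u\ge k$, so in the schedule $v$ is still in the buffer when $k$ enters. The schedule's assignment is therefore valid for this timetable. After any held car enters, the next express car conflicts with all cars present. Thus the held cars never occupy more than $l-1$ lanes, and relabeling applies.

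(iii) Just before each exit, insert a new car that enters and leaves at once. Number all cars by entry and assign positions by exit. The new cars are express and the original cars are held. Each original car leaves directly after its downstream predecessor, which has only just entered. The enlarged timetable is thus the earliest-exit timetable of this sequence. ∎

## B Proof of Theorem 3

(i) The blocks do not depend on the choice of lanes. Each is active during a single period and never has more than $q$ cars present.

Consider an active block that is neither the oldest nor the newest active block of its stream. It had $q$ cars present when its successor opened. It has lost none, since an older block is still active. So only the oldest and the newest active block of each stream can have fewer than $q$ cars present.

Define the *vacancy* of an active block as $q$ minus its number of cars present. Each vacancy is at most $q-1$, and at most $2c$ are positive. When $n$ blocks are active, the total vacancy is at least

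$$nq-x\ \ge\ (n-L)q+(2c-2)(q-1).$$

It follows that $n\le L+1$. If $n=L+1$, the total is at least $q+(2c-2)(q-1)$, which has two consequences.

- (a) Exactly $2c$ blocks have positive vacancy. In particular, the oldest and newest active blocks of every stream are distinct.
- (b) Any two of these $2c$ blocks have total vacancy at least $q$, so together they have at most $q$ cars present.

We show by induction over time that the assignment stays valid, and that every active block has its own lane whenever $n\le L$. If an opening leaves $n\le L$, an empty lane is available.

Suppose instead that the opening of block $B$ makes $n=L+1$. No further block can open until some block $A$ becomes inactive. During this period, cars enter only newest blocks and leave only oldest blocks, and by (a) no block is of both kinds. Hence $A$ is an oldest block and receives no car, while $B$ loses no car.

Every other oldest block also receives no car and outlasts $A$, and the remaining blocks lose no car. So $A$ is the block selected in Step 3. All cars of $A$ enter before those of $B$ and leave before them, so there is no conflict. By (b), their common lane never overflows. When $A$ becomes inactive, each active block again has its own lane.

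(ii) Apply part (i) and Lemma 2 with $L=l-1$, $x=w-1$ and $c=\omega-1$. The condition becomes (1). ∎

## C Proofs of Lemma 4 and Theorem 5

**Proof of Lemma 4.** Let $T$ be the given timetable, and write $a=a_s$ and $u=u_s$. Since $sa\le(s-1)q$, we have

$$u+a=(s-1)q+1,\qquad u>(s-1)a .$$

We add one stream of *outer* cars. First, $u$ outer cars enter. Then come $s-1$ rounds. In each round, $a$ outer cars enter, and then the $a$ oldest outer cars leave. There is a *pause* after the initial entries and after each round, and in each of these $s$ pauses we run a complete copy of $T$. Finally, the remaining outer cars leave in order.

The new timetable has depth $c+1$. Its load is $\max\{u+x,u+a\}=u+x$.

Fix a valid assignment. We claim that the outer cars occupy at least $s$ lanes in some pause. Suppose not. Each round then starts with the outer cars in at most $s-1$ lanes and reaches $(s-1)q+1$ outer cars. So in round $i$, some car $v_i$ enters a lane that contains no outer car at that moment. Let $v_0$ be the last of the initial $u$ cars.

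Only $(s-1)a<u$ outer cars leave before the last pause. Hence $v_0,\dots,v_{s-1}$ are all present in that pause. In particular, $v_0,\dots,v_{i-1}$ are present when $v_i$ enters, so these $s$ cars use distinct lanes. This contradiction proves the claim.

In the pause given by the claim, every car of the copy of $T$ conflicts with every outer car present. The copy needs $n$ further lanes. ∎

**Proof of Theorem 5.** Put $x_1=w-1-(\omega-2)u_s$. Since $u_s\le sq$, we have $x_1\ge2sq-1\ge a_s$. Start with the *base timetable*, in which $x_1$ cars enter and then leave in the same order. It has depth one and needs $\lceil x_1/q\rceil$ lanes.

Apply Lemma 4 a total of $\omega-2$ times. The result has depth $\omega-1$ and load $w-1$. By Lemma 2, it is the held timetable of a sequence with parameters $w$ and $\omega$, and

$$q\,l^{\rm MB}\ \ge\ q+x_1+(\omega-2)sq\ =\ w+(q-1)+(\omega-2)(sq-u_s).$$

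Substituting $sq-u_s=2(q-1)-(\lceil q/s\rceil-1)$ gives the stated bound.

For $s=1$, the timetable has $w-1$ cars. For $s\ge2$, each step turns $N$ cars into $N'\le sN+2sq$ cars, so $N'+4q\le s(N+4q)$. The length bound follows. ∎

## D Proof of Theorem 7

Sufficiency is Theorem 3. For necessity, put $x_1=w-1-2(\omega-2)\ge1$. Define $M_{\omega-1}=x_1+1$ and $M_i=(q+1)(M_{i+1}+1)$ for $i\le\omega-2$, and announce $d=M_1$.

We reveal the sequence in stages $1,\dots,\omega-1$. At the start of stage $i$, there is a number $t$ with the following properties. Positions $1,\dots,t$ have been revealed, and positions $t+1,\dots,t+M_i$ have not. Exactly $2(i-1)$ larger positions have been revealed, and their cars wait in distinct lanes. Initially $t=0$.

In a stage $i\le\omega-2$, send cars with positions $t+r(M_{i+1}+1)$ for $r=1,2,\dots$. None can leave, and each conflicts with all the waiting cars of earlier stages. Stop as soon as two consecutive cars, numbered $r$ and $r+1$, receive different lanes. Unless the rule has already failed, this happens within $q+1$ cars.

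Put $t'=t+(r-1)(M_{i+1}+1)$, and send all unrevealed positions up to $t'$ in increasing order. These cars are express. Only the last two held cars of the stage remain waiting, so the properties hold for stage $i+1$ with $t'$.

In the last stage, send positions $t+2,\dots,t+x_1+1$. Then send all unrevealed positions in increasing order, starting with $t+1$. When the car with position $t+1$ enters, the number of lanes in use is at least

$$2(\omega-2)+\left\lceil\frac{x_1}{q}\right\rceil+1=\left\lceil\frac{w+(2\omega-3)(q-1)}{q}\right\rceil .$$

It remains to check the parameters. The held cars of each stage form a stream, as do the express cars, so the clique number is at most $\omega$. In a stage $i\le\omega-2$, at most $2(i-1)+q+1\le w-1$ held cars are present. In the last stage, at most $w-1$ are present. Hence the load is at most $w$. ∎

## E Proof of Theorem 8

Split the held timetable into $c=\omega-1$ streams. A *gap* lies between two consecutive cars of a stream, and we form blocks by cutting some of the gaps. Suppose that no block ever has more than $q$ cars present and that at most $L$ blocks are active at once. Then relabeling and Lemma 2 give $l^{\rm MB}\le L+1$.

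(i) In each stream, cut every $q$th gap, with an independent uniformly random offset. Fix a moment at which a stream has $y\ge1$ cars present. Its number of active blocks lies in a set of two consecutive integers and has mean $1+(y-1)/q$. This expression is also an upper bound when $y=0$. So the expected total is at most $c+(w-1-c)/q$.

By Hoeffding's (1963) inequality, a sum of $c$ independent variables, each confined to an interval of length one, exceeds its mean by $\lambda$ or more with probability at most $\exp(-2\lambda^2/c)$. For $\lambda=\sqrt{(c\ln d)/2}$, this is $1/d$. Only the moments just after a held car enters need to be checked, and there are fewer than $d$ of them. Hence some choice of offsets works at all moments.

(ii) Fix a stream. At each moment, the gaps whose two cars are both present form an interval, which we call a *window*. Both ends of the window move only forward. Call a gap *protected* if it belongs to some window with fewer than $h$ gaps.

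Consider a window $W$. An earlier window meets it in a prefix, and a later window meets it in a suffix. So the protected gaps of $W$ form a prefix and a suffix, each with at most $h-1$ gaps. The other gaps of $W$ lie in a single maximal run of unprotected gaps.

For each such run, with $R$ gaps, write $R-1=iq+r$ with $0\le r<q$. Cut $i+1$ of its gaps at spacing exactly $q$, leaving at most $q-h$ gaps before the first cut and at most $q-h$ after the last. This is possible because $2(q-h)\ge q-1$.

We first check capacity. Suppose that $q$ consecutive gaps of a window contain no cut. As $2(h-1)<q$, they meet a run. They cannot lie between two cuts of that run, so they lie before its first cut or after its last. They then consist of at most $q-h$ gaps of the run and at most $h-1$ protected gaps, a contradiction. Hence no block has $q+1$ cars present.

Next, a window with $n$ cuts has at least $nh$ gaps. For $n=1$, this holds because cuts are unprotected. For $n\ge2$, the cuts lie in one run, so the number of gaps is at least

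$$(n-1)q+1\ \ge\ (n-1)(2h-1)+1\ \ge\ nh.$$

A stream with $y$ cars present therefore has at most $1+(y-1)/h$ active blocks. Summing over the streams gives at most $c+\lfloor(w-1-c)/h\rfloor=\omega-1+e$ active blocks.

(iii) We have $a_1=0$, $u_1=1$, $a_2=\lfloor q/2\rfloor$ and $u_2=h+1$. For $0\le f\le\min\{e,\omega-2\}$, take the base timetable with $x_1=w-\omega+1-fh\ge1$ cars. Apply Lemma 4 first $\omega-2-f$ times with $s=1$, and then $f$ times with $s=2$. This is allowed if $f=0$ or $x_1+\omega-2-f\ge\lfloor q/2\rfloor$.

The result has depth $\omega-1$ and load $w-1$, and it needs at least $\omega-1+f$ lanes. Lemma 2 gives a sequence with $l^{\rm MB}\ge\omega+f$. For the first claim take $f=\max\{e-1,0\}$, noting that $x_1>h$ when $e\ge1$. For the second take $f=e$. ∎

## F Proof of Theorem 9

Put $X=w+q-1$. In the *full-speed timetable*, car $k$ reaches its first cell at timestamp $k$ and the downstream shop at timestamp $p_k+X$. An exit is listed before an entry with the same timestamp. The makespan is $\tau^*$.

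**Sufficiency.** This timetable has depth $\omega$ and load at most $X$. Under (2), it fits $l$ lanes by Theorem 3(i). It remains to place the cars in cells. At a timestamp $t$ with $k\le t<p_k+X$, put car $k$ in cell

$$\min\{t-k+1,\ q-r_k(t)\}$$

of its lane, where $r_k(t)\le q-1$ counts the cars ahead of it in that lane.

The car starts in cell 1 and advances by at most one cell per time unit. Both terms are strictly smaller for a later car in the same lane, so cars never collide. At $t=p_k+X-1$ no car is ahead of it, and $t-k+1\ge q$ because $k-p_k\le w-1$. The car is then in cell $q$ and can leave on time.

**Necessity.** Put $x_1=X-(\omega-1)u_q$, where $u_q=q^2-2q+2$. Since $w\ge\omega q^2$, we have $x_1\ge2q$. Apply Lemma 4 with $s=q$ a total of $\omega-1$ times to the base timetable with $x_1$ cars. The result $T$ has depth $\omega$, and it fits $l$ lanes only if

$$lq\ \ge\ x_1+(\omega-1)q^2\ =\ w+(2\omega-1)(q-1).$$

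We now embed $T$ in a full-speed timetable. Delete all copies of the base timetable from $T$, and call the remainder $S$. It has depth $\omega-1$ and load at most $(\omega-1)u_q+a_q\le X-q$.

Add a single stream of *filler* cars as follows. Begin with $X$ filler entries. Precede each entry of $S$ by a filler exit, and follow each exit of $S$ by a filler entry. After each of these pairs, insert $2X$ further pairs, each consisting of a filler exit and a filler entry. End with $X$ filler exits.

Wherever a base copy was deleted, exactly $X-x_1$ cars of $S$ are present. Halfway through the $2X$ inserted pairs at that place, the $x_1$ fillers present have all entered since the last event of $S$ and will all leave before the next. They restore the deleted copy. The new timetable $T'$ thus contains $T$ and has depth $\omega$.

Number the cars of $T'$ by entry and assign positions by exit. For $k\le X$, we have $p_k\ge k$. When a car $k>X$ enters, $k-X$ cars have left, and at least $q-1$ more leave before it. For a filler this holds because at least $q$ fillers are then present, and for a car of $S$ because $2X$ pairs follow. Hence $k-p_k\le X-q=w-1$ for every car.

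Finally, put a separate group of $w$ cars before this sequence and another after it, in both the upstream and the downstream order. Each group leaves in the relative order $[w,1,2,\dots,w-1]$. The combined sequence has clique number $\omega$, and it has load $w$ by Lemma 2(i).

Consider an MB schedule for it with makespan $\tau^*$. The first downstream car is car $w$, which cannot arrive before timestamp $1+X$. So every position $p$ arrives at exactly $p+X$. Car $d$ has position $d-w+1$ and must enter by timestamp $d$. So every car $k$ enters at exactly $k$. The schedule follows the full-speed timetable, whose restriction to the middle cars is $T'$. Therefore $T$ fits $l$ lanes, and (2) holds. ∎
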